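\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Gradient Tracking with Order-Optimal Transmit Energy for Distributed Stochastic Optimization with Inexact Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
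\maketitle

\noindent{\bf Abstract.}
For smooth and strongly convex stochastic optimization over a noisy network, the VRA-DSGT algorithm of Zhao and Liu has squared error $\cO(1/k)$ in mean and $\cO(\ln k/k^b)$, $b<1$, almost surely. It suppresses the noise by amplifying its messages. We show that every affine protocol, VRA-DSGT included, needs total transmit energy $\Omega(k)$ for the first rate. We then propose a coded gradient tracking algorithm, CA-DSGT, and determine the order of the energy required by three guarantees. The mean square rate $\cO(1/k)$ requires energy $\Theta(\ln k)$. The almost sure rate $\cO(\ln\ln k/k)$ requires energy $\Theta(\ln k\,\ln\ln k/\ln\ln\ln k)$. Under a local smoothness condition, the optimal covariance of centralized stochastic approximation is attainable with any budget that grows faster than $\ln k$, and in general with no budget of order $\ln k$. The upper bounds need two moments of the gradient noise and one conditional moment, of any positive order, of the communication noise, which may be biased. The lower bounds hold for all interactive protocols over independent Gaussian links, on every graph.

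\noindent\textbf{Key words.} distributed stochastic optimization, inexact communication, gradient tracking, transmit energy, law of the iterated logarithm

\section{Introduction}

Agents that learn over a wireless network receive one another's messages with errors. We study $n\ge2$ such agents, who solve
\begin{equation}\label{model}
\min_{x\in\mathbb{R}^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\E[F_i(x;\xi_i)].
\end{equation}
At iteration $k$, agent $j$ draws one sample $\xi_{j,k}$ and may broadcast a vector $u_{j,k}$. Its neighbor $i$ receives $u_{j,k}+\zeta_{ij,k}$. Additive noise can be made negligible by scaling up $u_{j,k}$, so a rate of convergence should be read together with the \emph{transmit energy}
\[
\cE_k:=\sum_{t=1}^k\sum_{j=1}^n\E\|u_{j,t}\|^2 .
\]

One family of noise-tolerant methods is built on distributed gradient descent. Srivastava and Nedi\'c \cite{SN} prove almost sure convergence with decaying mixing weights, and Reisizadeh et al.\ \cite{RTM} obtain the rate $\cO(k^{-1/2})$ under strong convexity. A second family is built on gradient tracking. Pu \cite{Pu} tracks the cumulative gradient, so that errors do not pile up in the search direction. Wang and Ba\c{s}ar \cite{WB} make this approach converge exactly, and Shah and Bollapragada \cite{SB} treat stochastic gradients. Zhao et al.\ \cite{ZSL} come arbitrarily close to the exponent $-1$ with a variance-reduced aggregation (VRA) mechanism. Recently, Wang et al.\ \cite{WWC} obtained a rate near $k^{-1/3}$ using only row stochastic weights. With a server and an error-free side channel, Zhang and Mou \cite{ZM} approach the centralized risk. Jha et al.\ \cite{JMT} study convex optimization over a Gaussian channel with a fixed power per query.

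The closest work is that of Zhao and Liu \cite{ZL}. Their VRA-DSGT has mean square rate $\cO(1/k)$ under zero-mean noise of bounded variance \cite[Theorem 1]{ZL}. With higher moments and bounded sample Lipschitz constants, it has almost sure rate $\cO(\ln k/k^b)$, $b<1$ \cite[Theorem 3]{ZL}. At every iteration an agent transmits vectors such as $(x_{j,k+1}-(1-\beta_k)x_{j,k})/\beta_k$ with $\beta_k\to0$. The constant in the mean square bound depends on the channel and on the network. This leaves two questions. Can every agent be exactly as accurate as a centralized method? How much energy is needed if the agents must be accurate at all times? We answer both with a Coded Aggregation based Distributed Stochastic Gradient Tracking algorithm (CA-DSGT) and matching lower bounds. Write
\[
\Psi(k):=\frac{\ln k\,\ln\ln k}{\ln\ln\ln k}.
\]
\begin{itemize}
\item[(i)] CA-DSGT attains the mean square rate $\cO(1/k)$ with energy $\cO(\ln k)$, under weaker noise assumptions than \cite{ZL}. The leading constant can be brought arbitrarily close to the worst-case constant of centralized stochastic gradient descent (Theorem \ref{thm:ms}). Under local smoothness, every agent attains the optimal asymptotic covariance with any energy budget growing faster than $\ln k$ (Theorem \ref{thm:eff}). The resulting central limit theorem bears on the uncertainty quantification question raised in \cite{ZL}.
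\item[(ii)] With energy $\cO(\Psi(k))$ and no higher moments, CA-DSGT attains the almost sure rate $\cO(\ln\ln k/k)$. Under local smoothness and with slightly more energy, it obeys the exact centralized law of the iterated logarithm (Theorem \ref{thm:as}).
\item[(iii)] No protocol attains the rate $\cO(1/k)$ with energy $o(\ln k)$, the optimal mean square constant with energy $\cO(\ln k)$, or the almost sure rate $\cO(\ln\ln k/k)$ with energy $o(\Psi(k))$. Affine protocols need energy $\Omega(k)$ already for the first goal (Theorem \ref{thm:low}).
\end{itemize}

Several ingredients are known. The tracking recursion is that of \cite{Pu}. Gradient tracking with geometrically growing batches, under exact communication, is analyzed by Lei et al.\ \cite{Lei}. Iterate averaging goes back to Ruppert and to Polyak and Juditsky \cite{PJ}. Our quantizer combines classical sigma-delta modulation with differential quantization on a shrinking grid, as in \cite{MSL}. Tree codes are due to Schulman \cite{Sch}. They are applied to networks in \cite{RS} and to consensus in \cite{SH}, and our integer version follows the random Toeplitz construction of Sukhavasi and Hassibi. Efficient sequential estimation with rare messages to a fusion center is studied in \cite{Fel,YW}. The tools behind the lower bounds are credited in Section \ref{sec:low}. To our knowledge, the three energy thresholds are new.

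Section \ref{sec:alg} describes the algorithm, Section \ref{sec:conv} analyzes it, and Section \ref{sec:low} gives the lower bounds. Appendix A proves the lemmas, and Appendix B states the classical results that we use.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|Z\|_{L^q}:=(\E\|Z\|^q)^{1/q}$. The neighbors of agent $i$ form the set $\mathcal N_i$. A bold letter such as $\mathbf x_m$ denotes the $n\times d$ matrix with rows $x_{i,m}$, and $\bar x_m$ is the mean of these rows. We put $\mathbf J:=\mathbf 1\mathbf 1^\intercal/n$ and $\Pi:=\bI-\mathbf J$. Table \ref{tab} lists the main symbols.

\begin{table}[h]
\centering
\caption{Symbols used by CA-DSGT.}\label{tab}
\begin{tabular}{l|l}
\hline
Symbol & Meaning\\ \hline
$b_m$, $k_m$ & Length of round $m$, and $k_m:=b_1+\dots+b_m$ (with $b_0=k_0=0$).\\
$I_m$, $m(k)$ & The iterations $k_{m-1}<k\le k_m$, and the round containing $k$.\\
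$x_{i,m}$, $s_{i,m}$ & Decision variable and cumulative gradient tracker of agent $i$.\\
$\alpha$, $\delta$ & Stepsize and quantization scale.\\
$r_m$, $\nu_m$ & Parameters setting the frequency and the protection of messages.\\ \hline
\end{tabular}
\end{table}

\section{CA-DSGT Algorithm}\label{sec:alg}

The iterations are grouped into rounds. In the following choices, $\mu,L,\eta,p,\sigma_\zeta$ are the constants of the assumptions in Section \ref{sec:conv}. Take $\delta>0$, a stepsize $\alpha$, and nondecreasing sequences $r_m,\nu_m=\cO(\ln(m+1))$ with
\begin{equation}\label{para}
0<\alpha\le\frac{\mu\eta^2}{30L^2},\qquad r_1\ge\frac1{\alpha\mu},\qquad \nu_1\ge4 .
\end{equation}
Put $r_\infty:=\lim_m r_m\le\infty$ and
\begin{equation}\label{sched}
b_m:=\Big\lceil B\prod_{l<m}(1+1/r_l)\Big\rceil,\qquad R_m:=\Big\lceil\frac{12\nu_m+2}{p}\Big\rceil,\qquad A:=4^{1+1/p}\sigma_\zeta .
\end{equation}
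Here $B\ge1$ is chosen so that $b_m\ge8R_m$ for all $m$. This is possible because the product grows faster than any power of $m$. For constant $\nu_m$ we take $B=8R_1$.

The \emph{coded aggregation} (CA) mechanism conveys a scalar stream $a_1,a_2,\dots$, where the sender knows $a_m$ at the start of round $m$. It has four stages.

\textbf{Quantization.} Let $h_m:=\delta/\sqrt{b_m}$ and $a_0=\tilde a_0=\varrho_0=0$. The sender takes an integer $z_m$ nearest to $(a_m+\varrho_{m-1}/b_m-\tilde a_{m-1})/h_m$ and sets
\[
\tilde a_m=\tilde a_{m-1}+h_mz_m,\qquad \varrho_m=\varrho_{m-1}+b_m(a_m-\tilde a_m).
\]

\textbf{Encoding.} With the fixed numbers $\omega_l\in[0,1)$ of Proposition \ref{prop:code}, the sender computes
\[
c_m=c_m(z):=\Big\lfloor1024\,\mathrm{frac}\Big(\sum_{l=1}^m\omega_{m-l+1}z_l\Big)\Big\rfloor ,
\]
where frac is the fractional part. The \emph{codeword} of $z\in\mathbb Z^m$ is $(z_l,c_l(z))_{l\le m}$.

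\textbf{Transmission.} The sender broadcasts $Az_m$ in $2R_m-1$ consecutive iterations, and then $Ac_m$ in as many. For each block, a receiver takes the median, divides by $A$ and rounds. This gives integers $z_m^\circ$ and $c_m^\circ$.

\textbf{Decoding.} The receiver finds a vector $\hat z^{(m)}\in\mathbb Z^m$ whose codeword is nearest to $(z^\circ_l,c^\circ_l)_{l\le m}$ in the metric
\begin{equation}\label{dist}
\sum_{l}\Big(\log_2(1+|z_l-z_l'|)+1_{\{c_l\ne c_l'\}}\Big).
\end{equation}
Only finitely many codewords lie within any given distance, so a minimizer exists. Ties are broken by a fixed rule. With $\hat S_0=0$, the output is
\[
\hat a_m:=\frac{\hat S_m-\hat S_{m-1}}{b_m},\qquad \hat S_m:=\sum_{l=1}^m(k_m-k_{l-1})h_l\hat z_l^{(m)} .
\]

\begin{algorithm}[h]
\caption{CA-DSGT at agent $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE deterministic $x_{i,1},s_{i,1}\in\mathbb R^d$; weights $\bW=[w_{ij}]$; parameters (\ref{para})--(\ref{sched}).
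\FOR{$m=1,2,\dots$}
\STATE During $I_m$, send $s_{i,m}$ and then $x_{i,m}$ by the CA mechanism, all coordinates in parallel. Decode $\hat s_{ij,m}$ and $\hat x_{ij,m}$ from each $j\in\mathcal N_i$.
\STATE During the same iterations, compute $q_{i,m}=b_m^{-1}\sum_{t\in I_m}\nabla F_i(x_{i,m};\xi_{i,t})$.
\STATE Set $s_{i,m+1}=w_{ii}s_{i,m}+\sum_{j\in\mathcal N_i}w_{ij}\hat s_{ij,m}+q_{i,m}$.
\STATE Set $x_{i,m+1}=w_{ii}x_{i,m}+\sum_{j\in\mathcal N_i}w_{ij}\hat x_{ij,m}-\alpha(s_{i,m+1}-s_{i,m})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Step 2} takes fewer than $8R_m\le b_m$ iterations, and the agent is silent otherwise. \textbf{Step 3} uses one stochastic gradient per iteration. \textbf{Steps 4 and 5} are the robust tracking updates of \cite{Pu}. At iteration $k\in I_m$, agent $i$ holds the iterate $x_{i,m}$ and the average
\[
\tilde x_{i,k}:=\frac1{k_m}\sum_{l=1}^m b_lx_{i,l}.
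\]
The decoder estimates the weighted sum $\sum_{l\le m}b_la_l$ and outputs its increments. Thus, when an old decoding error is corrected, its contribution to that sum is cancelled too. This makes the communication errors negligible in $\tilde x_{i,k}$.

For the analysis, define $y_{i,m}:=s_{i,m+1}-s_{i,m}$ and the errors
\[
e^s_{i,m}:=\sum_{j\in\mathcal N_i}w_{ij}(\hat s_{ij,m}-s_{j,m}),\quad
e^x_{i,m}:=\sum_{j\in\mathcal N_i}w_{ij}(\hat x_{ij,m}-x_{j,m}),\quad
e^q_{i,m}:=q_{i,m}-\nabla f_i(x_{i,m}).
\]
Let $x^*$ solve (\ref{model}) and let $\mathbf g^*$ have rows $\nabla f_i(x^*)$. Put $d_{i,m}:=x_{i,m}-x^*$,
\[
\bv_m:=(\bW-\bI)\mathbf s_m+\mathbf g^*,\qquad \mathbf p_m:=\mathbf q_m-\mathbf g^*+\be^s_m .
\]
For doubly stochastic $\bW$ we have $\mathbf J\bv_m=0$, and the algorithm reads
\begin{align}
&\by_m=\bv_m+\mathbf p_m,&& \bv_{m+1}=\bv_m+(\bW-\bI)\by_m,\label{rec:v}\\
&\bd_{m+1}=\bW\bd_m-\alpha\by_m+\be^x_m,&& \bar d_{m+1}=\bar d_m-\alpha(\bar q_m+\bar e^s_m)+\bar e^x_m.\label{rec:d}
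\end{align}

\section{Convergence Analysis}\label{sec:conv}

Let $\cF_k$ be generated by all samples and communication noises up to iteration $k$.

\begin{ass}[\textbf{objective function}]\label{a:f}
Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.
\end{ass}

\begin{ass}[\textbf{networks}]\label{a:w}
The graph is connected and undirected. The matrix $\bW$ is nonnegative and doubly stochastic, $w_{ij}=0$ for $j\notin\mathcal N_i\cup\{i\}$, and $\|\bW-\mathbf J\|_2\le1-\eta$ for some $\eta\in(0,1]$.
\end{ass}

\begin{ass}[\textbf{information-sharing noise}]\label{a:z}
There are $p,\sigma_\zeta>0$ such that $\E[\|\zeta_{ij,k}\|^p|\cF_{k-1}]\le\sigma_\zeta^p$ for all links and all $k$.
\end{ass}

\begin{ass}[\textbf{stochastic gradient}]\label{a:g}
The tuple $(\xi_{1,k},\dots,\xi_{n,k})$ is independent of $\cF_{k-1}$ and distributed as $(\xi_1,\dots,\xi_n)$. For all $i,x,y$, we have $\E\nabla F_i(x;\xi_i)=\nabla f_i(x)$ and
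\[
\E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma_\xi^2,\qquad
\E\|\nabla F_i(x;\xi_i)-\nabla F_i(y;\xi_i)\|^2\le L^2\|x-y\|^2 .
\]
\end{ass}

These assumptions cover the setting of \cite[Theorem 1]{ZL}. Assumption \ref{a:z} also admits deterministic rounding errors and Cauchy noise. The next condition, customary for averaged stochastic approximation \cite{PJ}, is needed only for the results on $\tilde x_{i,k}$.

\begin{ass}[\textbf{local smoothness}]\label{a:h}
There are matrices $H_i$ and $\lambda\in(0,1]$ such that $\nabla f_i(x)=\nabla f_i(x^*)+H_i(x-x^*)+\cO(\|x-x^*\|^{1+\lambda})$ as $x\to x^*$.
\end{ass}

Let $\epsilon_{i,t}:=\nabla F_i(x^*;\xi_{i,t})-\nabla f_i(x^*)$ and $\Sigma:=\mathrm{Cov}(\bar\epsilon_t)$. If the agents sample independently, then $\tr\Sigma\le\sigma_\xi^2/n$. Under Assumption \ref{a:h}, put
\[
H:=\frac1n\sum_{i=1}^nH_i\succeq\mu\bI,\qquad \Lambda:=H^{-1}\Sigma H^{-1},\qquad \Delta_k:=-\frac1kH^{-1}\sum_{t=1}^k\bar\epsilon_t .
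\]
The vector $\Delta_k$ is the leading error of an efficient estimator that sees all $nk$ samples, and $\Lambda$ is the optimal asymptotic covariance \cite{PJ,DR}.

Assumptions \ref{a:f}--\ref{a:g} and (\ref{para})--(\ref{sched}) are in force throughout this section. The letter $C$ denotes constants that may depend on the problem, the network, $p$, $\sigma_\zeta$, the initial values, $\alpha$, $\delta$ and $B$. They do not depend on $m$ or $k$, and they depend on $\{r_m\}$ and $\{\nu_m\}$ only through $B$. In almost sure statements, the constants in $\cO(\cdot)$ may be random.

Two propositions describe the CA mechanism.

\begin{prop}\label{prop:code}
There are $\omega_1,\omega_2,\ldots\in[0,1)$ with the following property. For all $1\le\tau\le m$, if $z,z'\in\mathbb Z^m$ first differ at position $m-\tau+1$, then their codewords are at distance at least $\tau/2$ in the metric (\ref{dist}).
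\end{prop}
\begin{proof}
Draw the $\omega_l$ independently and uniformly. For $v\in\mathbb Z^\tau$ with $v_1\ne0$, let $\varsigma_l(v):=\sum_{l'\le l}\omega_{l-l'+1}v_{l'}$ for $l\le\tau$. These numbers are independent and uniform modulo $1$, since $\omega_l$ first appears in $\varsigma_l$, with the nonzero integer coefficient $v_1$.

Call $v$ bad if $\prod_l(1+|v_l|)\le2^{\tau/2}$ and at least $\tau/2$ of the $\varsigma_l(v)$ lie within $1/1024$ of an integer. The first condition is met by at most
\[
2^\tau\Big(\sum_{t\in\mathbb Z}(1+|t|)^{-2}\Big)^\tau\le5^\tau
\]
vectors. The second has probability at most $2^\tau512^{-\tau/2}$. Since $\sum_{\tau\ge1}(10/\sqrt{512})^\tau<1$, some sequence $\omega$ has no bad vector of any length.

Fix such an $\omega$, and let $v$ consist of the last $\tau$ entries of $z-z'$. If the check symbols agree at position $m-\tau+l$, then $\varsigma_l(v)$ is within $1/1024$ of an integer. A distance below $\tau/2$ would therefore make $v$ bad.
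\end{proof}

\begin{prop}\label{prop:ca}
In every stream, $|z_m|\le3+|a_m-a_{m-1}|/h_m$. Moreover, there are random variables $\chi_m\ge1$, with $\chi_0=1$, such that for $\be=\be^s$ and for $\be=\be^x$,
\begin{equation}\label{ca:err}
\Big\|\sum_{l=1}^mb_l\be_l\Big\|\le2\delta\sqrt{nd\,b_m}\,\chi_m,\qquad
\|\be_m\|\le2\delta\sqrt{nd/b_m}\,(\chi_m+\chi_{m-1}).
\end{equation}
For a constant $C_0$ depending only on $n$ and $d$,
\begin{equation}\label{ca:tail}
\E\chi_m^4\le C_0,\qquad \Prb(\chi_m>t)\le C_0\big(t^{-\nu_{\lceil m/2\rceil}}+4^{-m}\big)\quad(t\ge1).
\end{equation}
\end{prop}
\begin{proof}
Fix one stream and one receiver. The choice of $z_m$ gives $|\varrho_m|\le b_mh_m/2=\delta\sqrt{b_m}/2$. Hence $|a_m-\tilde a_m|=|\varrho_m-\varrho_{m-1}|/b_m\le h_m$. Since $b_m\le b_{m+1}\le2b_m$, we have $h_m\le\sqrt2h_{m+1}$, and the bound on $z_m$ follows.

Let $t\ge1$ be an integer. If $|z_m^\circ-z_m|\ge t$, then at least $R_m$ noises in the block have norm at least $A(t-1/2)\ge A(1+t)/4$. By Markov's inequality, each noise does so with conditional probability at most $(1+t)^{-p}/4$. We condition successively and sum over at most $4^{R_m}$ subsets of the block. Given the past of the block, the event $|z_m^\circ-z_m|\ge t$ thus has probability at most $(1+t)^{-pR_m}$. So the conditional mean of $(1+|z_m^\circ-z_m|)^{12\nu_m}$ is at most $1+\sum_{t\ge1}(1+t)^{-2}<2$. The same holds for $c_m^\circ$. Consequently
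\[
\kappa_m:=\log_2(1+|z_m^\circ-z_m|)+1_{\{c^\circ_m\ne c_m\}}\quad\text{satisfies}\quad
\E[2^{12\nu_m\kappa_m}|\cF_{k_{m-1}}]\le4 .
\]
For $0\le\tau\le m$, put $Z_{m,\tau}:=2^{12(\kappa_{m-\tau+1}+\dots+\kappa_m)-3\tau/2}$, so that $Z_{m,0}=1$. Then
\begin{equation}\label{Z}
\E Z_{m,\tau}^\nu\le(4\cdot2^{-3\nu/2})^\tau\le16^{-\tau}\qquad(\tau\ge1,\ 4\le\nu\le\nu_{m-\tau+1}).
\end{equation}
Let $\chi_m$ be the maximum of $Z_{m,\tau}$ over $\tau$ and over the at most $2dn^2$ pairs of a stream and a receiver. Taking $\nu=4$ in (\ref{Z}) gives the moment bound in (\ref{ca:tail}). For the tail bound, apply Markov's inequality with $\nu=\nu_{\lceil m/2\rceil}$ when $\tau\le m/2$, and with $\nu=4$ otherwise.

Now suppose that $\hat z^{(m)}$ first differs from $z$ at position $m-\tau+1$, and let $K:=\kappa_{m-\tau+1}+\dots+\kappa_m$. The two codewords agree before that position. On the last $\tau$ positions, both are within distance $K$ of the received word, by minimality. Their mutual distance is therefore at most $2K$. This gives $\sum_l|\hat z^{(m)}_l-z_l|\le4^K$ and, by Proposition \ref{prop:code}, $\tau\le4K$. For $l>m-\tau$ we have $(k_m-k_{l-1})h_l\le\tau2^{(\tau-1)/2}b_mh_m\le2^\tau\delta\sqrt{b_m}$. Since $\sum_{l\le m}b_l\tilde a_l=\sum_{l\le m}(k_m-k_{l-1})h_lz_l$,
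\[
\Big|\hat S_m-\sum_{l\le m}b_l\tilde a_l\Big|\le\delta\sqrt{b_m}\,2^{\tau+2K}\le\delta\sqrt{b_m}\,2^{6K}\le\delta\sqrt{b_m}\,Z_{m,\tau}.
\]
The left side vanishes if $\hat z^{(m)}=z$. Adding $|\varrho_m|$ yields $|\sum_{l\le m}b_l(\hat a_l-a_l)|\le2\delta\sqrt{b_m}\chi_m$. The rows of $\bW$ sum to one, so the first part of (\ref{ca:err}) follows. Taking differences gives the second.
\end{proof}

The following lemmas concern the optimization recursion. Put $\rho:=1-\alpha\mu/2$, $\bar\rho:=1-\alpha^2\mu^2/4$, and
\begin{gather*}
D_m:=\sqrt n\|\bar d_m\|,\quad X_m:=\|\Pi\bd_m\|,\quad V_m:=\|\bv_m\|,\quad P_m:=\|\mathbf p_m\|,\\
N_m:=\|\be^q_m\|+\|\be^s_m\|,\quad \Gamma_m:=\|\bd_m\|+V_m,\quad \bpi_m:=\be^q_m-\frac1{b_m}\sum_{t\in I_m}\beps_t .
\end{gather*}

\begin{lem}[\textbf{batch sizes}]\label{lem:b}
(a) We have $k_{m+1}\le3k_m$, $k_m\le4r_mb_m$, $k_m/b_m\to1+r_\infty$ and $b_m-b_{m-1}=\cO(b_m^2/k_m)$.

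(b) We have $m\le1+(1+r_m)\ln b_m$ and $\ln\ln k_m\sim\ln m$. The quantities $m$, $r_m$ and $k_m/b_m$ are $k_m^{o(1)}$.

(c) For $1\le l\le m$, $\rho^{m-l}\sqrt{b_m/b_l}\le2\bar\rho^{\,m-l}$. If $r_1\ge2/(\alpha\mu)$, then also $\rho^{m-l}b_m/b_l\le2\bar\rho^{\,m-l}$.
\end{lem}
\begin{proof}See Appendix A.1.\end{proof}

\begin{lem}[\textbf{tracking error, agreement error and optimality gap}]\label{lem:c}
On every sample path,
\begin{gather}
P_m\le L(D_m+X_m)+N_m,\qquad V_{m+1}\le(1-\eta)V_m+2P_m,\label{PV}\\
X_{m+1}\le(1-\eta)X_m+\alpha(V_m+P_m)+\|\be^x_m\|,\label{X}\\
\Gamma_m\le C\rho^m\Gamma_1+C\sum_{l<m}\rho^{m-l}\big(N_l+\|\be^x_l\|\big).\label{Gam}
\end{gather}
\end{lem}
\begin{proof}See Appendix A.2.\end{proof}

\begin{lem}[\textbf{second moments and energy}]\label{lem:e}
We have $\|\Gamma_m+N_m\|_{L^2}\le C/\sqrt{b_m}$ and $\|\bpi_m\|_{L^2}\le C/b_m$. Every transmitted vector has second moment at most $C$, and $\cE_k\le C\nu_{m(k)}r_{m(k)}\ln k$ for $k\ge2$.
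\end{lem}
\begin{proof}See Appendix A.3.\end{proof}

\begin{lem}[\textbf{averaging error}]\label{lem:a}
Let Assumption \ref{a:h} hold and $r_1\ge2/(\alpha\mu)$. With $\phi(u):=\min\{u,u^{1+\lambda}\}$, define
\[
T_m:=b_m\Gamma_{m+1}+\sum_{l\le m}(b_l-b_{l-1})\Gamma_l+\sqrt{b_m}\chi_m,\qquad
G_m:=\sum_{l\le m}b_l\big(\phi(\Gamma_l)+\|\bpi_l\|\big).
\]
Then $k_m\|\tilde x_{i,k_m}-x^*-\Delta_{k_m}\|\le C(T_m+G_m)$ for every $i$. Moreover, $\|T_m\|_{L^2}\le C\sqrt{b_m}$ and $\|G_m\|_{L^2}=o(\sqrt{k_m})$.
\end{lem}
\begin{proof}See Appendix A.4.\end{proof}

\subsection{Convergence Rate in the Mean Square Sense}

We use the same error measure as \cite{ZL}, namely
\[
\mathcal L_m:=\|\Pi\by_m\|^2+\|\Pi\mathbf x_m\|^2+f(\bar x_m)-f(x^*)+\|\be^q_m\|^2 .
\]
By strong convexity, smoothness, (\ref{rec:v}) and (\ref{PV}),
\begin{equation}\label{L}
\|x_{i,m}-x^*\|^2\le C\mathcal L_m,\qquad \mathcal L_m\le C(\Gamma_m+N_m)^2 .
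\end{equation}

\begin{thm}\label{thm:ms}
Let Assumptions \ref{a:f}--\ref{a:g} hold, and run CA-DSGT with $r_m\equiv r$ and $\nu_m\equiv4$.
\begin{itemize}
\item[(i)] For all $k\ge2$,
\[
\E\mathcal L_{m(k)}\le\frac{Cr}{k},\qquad \cE_k\le Cr\ln k .
\]
Each agent transmits in only $\cO(\ln k)$ of the first $k$ iterations.
\item[(ii)] Let $\varepsilon>0$. If $\alpha$ is small enough, $r=1/(\alpha\mu)$ and $\delta=\alpha^2$, then every agent satisfies
\[
\limsup_{k\to\infty}k\,\E\|x_{i,m(k)}-x^*\|^2\le\frac{\tr\Sigma}{\mu^2}+\varepsilon .
\]
\end{itemize}
\end{thm}
\begin{proof}
\textbf{Part (i).} Combine (\ref{L}) with Lemma \ref{lem:e} and $k\le k_m\le4rb_m$ for $m=m(k)$. By Lemma \ref{lem:b}, $m(k)=\cO(\ln k)$. Each round has at most $8R_1$ transmissions per agent.

\textbf{Part (ii).} Here $\cO(\cdot)$ refers to $\alpha\to0$. For a random sequence $Z_m$, write $[Z]:=\limsup_m\sqrt{b_m}\|Z_m\|_{L^2}$. All such quantities below are finite by Lemma \ref{lem:e}. Since $b_{m+1}/b_m\to1+\alpha\mu$,
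\[
\limsup_m\sqrt{b_m}\|Z_{m+1}\|_{L^2}=(1+\alpha\mu)^{-1/2}[Z]\ge\rho[Z].
\]
Proposition \ref{prop:ca} gives $[\be^s]+[\be^x]=\cO(\alpha^2)$, and Assumption \ref{a:g} then gives $[N]=\cO(1)$. As $\rho\ge1-\eta/2$, inequalities (\ref{PV}) and (\ref{X}) imply
\[
[V]\le4[P]/\eta,\qquad [X]\le10\alpha[P]/\eta^2+\cO(\alpha^2),\qquad [P]\le L([D]+[X])+\cO(1).
\]
Put $u:=[\bar d\,]=[D]/\sqrt n$. Because $10\alpha L/\eta^2\le1/3$, we obtain $[X]=\cO(\alpha(1+u))$.

By (\ref{rec:d}), $\bar d_{m+1}$ differs from $\bar d_m-\alpha\nabla f(\bar x_m)-\alpha\bar e^q_m$ by at most $\alpha LX_m+\alpha\|\be^s_m\|+\|\be^x_m\|$. The gradient step contracts by the factor $1-\alpha\mu$. The vector $\bar e^q_m$ has mean zero given $\cF_{k_{m-1}}$, and $b_m\E\|\bar e^q_m\|^2\to\tr\Sigma$ by the bound on $\bpi_m$. Therefore
\[
\rho u\le\big((1-\alpha\mu)^2u^2+\alpha^2\tr\Sigma\big)^{1/2}+\cO(\alpha^2(1+u)).
\]
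Subadditivity of the square root first shows that $u=\cO(1)$. Squaring then gives
\[
\big(\alpha\mu-\tfrac34\alpha^2\mu^2\big)u^2\le\alpha^2\tr\Sigma+\cO(\alpha^2(u+\alpha)).
\]
Hence $u=\cO(\sqrt\alpha)$, and in turn $u^2\le\alpha\tr\Sigma/\mu+\cO(\alpha^{3/2})$. Since $k_m/b_m\to1+r$, the limit superior in (ii) is at most $(1+r)(u+[X])^2\le\tr\Sigma/\mu^2+\cO(\sqrt\alpha)$.
\end{proof}

The constant $\tr\Sigma/\mu^2$ involves neither the channel nor the graph. For independent agents it is at most $\sigma_\xi^2/(n\mu^2)$, a linear speedup.

If the noise has conditional mean zero and $p=2$, as in \cite{ZL}, the energy can also be spread over time. Replace each transmission $u$ of round $m$ by $J_m:=\lfloor b_m/(8R_m)\rfloor$ transmissions of $u/\sqrt{J_m}$. The receiver adds them and divides by $\sqrt{J_m}$. The effective noise has conditional second moment at most $\sigma_\zeta^2$, so the error and energy bounds are unchanged. In Theorem \ref{thm:ms}, the power at iteration $k$ is then $\E\|u_{j,k}\|^2=\cO(1/k)$. After rescaling, bounded power suffices even if the noise variance grows linearly in $k$.

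The next theorem compares each agent with the efficient centralized estimator.

\begin{thm}\label{thm:eff}
Let Assumptions \ref{a:f}--\ref{a:h} hold, and run CA-DSGT with $r_1\ge2/(\alpha\mu)$. Then for every agent,
\begin{equation}\label{eff}
\limsup_{k\to\infty}k\,\E\|\tilde x_{i,k}-x^*-\Delta_k\|^2\le C/r_\infty .
\end{equation}
If $r_\infty=\infty$, it follows that
\[
k\,\E\|\tilde x_{i,k}-x^*\|^2\to\tr\Lambda,\qquad \sqrt k(\tilde x_{i,k}-x^*)\Rightarrow N(0,\Lambda).
\]
For any positive $\psi(k)\to\infty$, these limits can be achieved with $\cE_k=\cO(\psi(k)\ln k)$.
\end{thm}
\begin{proof}
For $k\in I_m$ we have $\tilde x_{i,k}=\tilde x_{i,k_m}$ and
\[
k\,\E\|\Delta_k-\Delta_{k_m}\|^2=(1-k/k_m)\tr\Lambda\le(b_m/k_m)\tr\Lambda .
\]
Lemma \ref{lem:a} thus gives $\sqrt k\|\tilde x_{i,k}-x^*-\Delta_k\|_{L^2}\le C\sqrt{b_m/k_m}+o(1)$. Now (\ref{eff}) follows from Lemma \ref{lem:b}(a). The two limits follow from $k\E\|\Delta_k\|^2=\tr\Lambda$ and the classical central limit theorem. For the last claim, take $\nu_m\equiv4$ and
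\begin{equation}\label{rpsi}
r_m=\frac2{\alpha\mu}+\min\Big\{\ln m,\ \inf_{k\ge m}\psi(k)\Big\}.
\end{equation}
Since $m(k)\le k$, we have $r_{m(k)}=\cO(\psi(k))$, and Lemma \ref{lem:e} applies.
\end{proof}

\subsection{Convergence Rate in the Almost Sure Sense}

Along a single sample path, rare runs of decoding errors keep recurring. Controlling them calls for slowly increasing protection, namely
\begin{equation}\label{nu}
\nu_m=\frac{3\ln(m+15)}{\ln\ln(m+15)} .
\end{equation}

\begin{thm}\label{thm:as}
Let Assumptions \ref{a:f}--\ref{a:g} hold. Then CA-DSGT has the following properties.
\begin{itemize}
\item[(i)] If $r_m\equiv r$, $\nu_m\equiv\nu$ and $a>2/\nu$, then $\cE_k=\cO(\ln k)$ and $\mathcal L_{m(k)}=\cO((\ln k)^a/k)$ a.s.
\item[(ii)] If $r_m\equiv r$ and $\nu_m$ is given by (\ref{nu}), then $\cE_k=\cO(\Psi(k))$ and
\[
\mathcal L_{m(k)}=\cO\Big(\frac{\ln\ln k}{k}\Big)\quad\text{a.s.}
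\]
\item[(iii)] Let Assumption \ref{a:h} hold too, let $\psi(k)\to\infty$ be positive, and use (\ref{rpsi}) and (\ref{nu}). Then $\cE_k=\cO(\psi(k)\Psi(k))$, and every agent satisfies
\[
\limsup_{k\to\infty}\frac{k\|\tilde x_{i,k}-x^*\|^2}{2\ln\ln k}=\lambda_{\max}(\Lambda)\quad\text{a.s.}
\]
\end{itemize}
\end{thm}
\begin{proof}
The energy bounds follow from Lemma \ref{lem:e} and $\ln m(k)\sim\ln\ln k$. The estimates below hold almost surely.

Let $t_m:=m^{a/2}$ in (i), and $t_m:=\sqrt{\ln(m+2)}$ in (ii) and (iii). Then $t_m^{-\nu_{\lceil m/2\rceil}}$ equals $m^{-a\nu/2}$ and $m^{-3/2+o(1)}$, respectively. Both are summable, so (\ref{ca:tail}) and the Borel--Cantelli lemma give $\chi_m=\cO(t_m)$. Likewise $\Prb(b_m\|\bpi_m\|>m)\le C/m^2$ by Lemma \ref{lem:e}. Hence
\begin{equation}\label{as1}
\|\be^s_m\|+\|\be^x_m\|=\cO(t_m/\sqrt{b_m}),\qquad b_m\|\bpi_m\|=\cO(m).
\end{equation}

\textbf{Parts (i) and (ii).} Here $k_m\le4rb_m$, so Lemma \ref{lem:lil} gives $\|\sum_{t\in I_m}\beps_t\|=\cO(\sqrt{b_m\ln m})$. Together with (\ref{as1}), this yields $N_m+\|\be^x_m\|=\cO(t_m/\sqrt{b_m})$. The sequence $t_m$ is nondecreasing. By (\ref{Gam}) and Lemma \ref{lem:b}(c), $\Gamma_m$ obeys the same bound. The claims follow from (\ref{L}) and $m(k)=\cO(\ln k)$.

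\textbf{Part (iii).} Put $\ell_m:=t_m\sqrt{k_m}$, so that $\ell_m\sim\sqrt{k_m\ln\ln k_m}$. Now $b_m/k_m\to0$, and Lemma \ref{lem:lil} gives
\begin{equation}\label{as2}
\max_{k_{m-1}\le k\le k_m}\Big\|\sum_{k<t\le k_m}\beps_t\Big\|=o(\ell_m).
\end{equation}
By (\ref{as1}) and (\ref{as2}), $b_m(N_m+\|\be^x_m\|)=o(\ell_m)$. Then (\ref{Gam}) and the second bound in Lemma \ref{lem:b}(c) give $b_m\Gamma_m=o(\ell_m)$.

The first and last terms of $T_m$ are therefore $o(\ell_m)$. For the middle term, Lemma \ref{lem:b}(a) gives $(b_l-b_{l-1})\Gamma_l=o(t_lb_l/\sqrt{k_l})$. Since $\sum_{l\le m}b_l/\sqrt{k_l}\le2\sqrt{k_m}$, we get $T_m=o(\ell_m)$. Also $\Gamma_l\le k_l^{-1/2+o(1)}$, so $G_m\le k_m^{(1-\lambda)/2+o(1)}+\cO(m^2)=o(\ell_m)$.

Lemma \ref{lem:a} now shows that $k_m\|\tilde x_{i,k_m}-x^*-\Delta_{k_m}\|=o(\ell_m)$. By (\ref{as2}), $k_{m-1}/k_m\to1$ and Lemma \ref{lem:lil}, we also have $\max_{k\in I_m}k_m\|\Delta_k-\Delta_{k_m}\|=o(\ell_m)$. Thus $\tilde x_{i,k}-x^*=\Delta_k+o(\sqrt{\ln\ln k/k})$. It remains to apply Lemma \ref{lem:lil} to $k\Delta_k$.
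\end{proof}

Both (i) and (ii) improve the rate $\cO(\ln k/k^b)$ of \cite[Theorem 3]{ZL}. They also remove its higher moment conditions and its uniform bound on the sample Lipschitz constants.

\section{Lower Bounds on the Energy}\label{sec:low}

Fix any graph with $n\ge2$ agents, and consider
\begin{equation}\label{gauss}
F_j(x;\xi_j)=\tfrac12\|x-\xi_j\|^2,\qquad \xi_{j,k}\sim N(\theta_j,\bI),\qquad \zeta_{ij,k}\sim N(0,\sigma^2\bI).
\end{equation}
Given $\theta=(\theta_1,\dots,\theta_n)$, all samples and link noises are independent. For each $\theta$, Assumptions \ref{a:f} and \ref{a:z}--\ref{a:h} hold, with $x^*=\bar\theta$ and $\Lambda=\bI/n$. We draw the $\theta_j$ independently from $N(0,\bI)$. Probabilities and expectations in this section, including those in $\cE_k$, also average over $\theta$.

A \emph{protocol} may use an independent random seed shared by all agents, which we include in $\cF_0$. The signal $u_{j,k}$ may have any prescribed finite dimension. It is a measurable function of the seed, the samples of agent $j$ up to iteration $k$, and the signals that $j$ received before iteration $k$. The output $\check x_{j,k}$ may also use the signals received at iteration $k$. We assume that $\cE_k<\infty$ for all $k$. A protocol is \emph{affine} if all these functions are affine with deterministic coefficients. On (\ref{gauss}), VRA-DSGT is affine for every deterministic choice of its parameters.

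\begin{thm}\label{thm:low}
For every protocol on (\ref{gauss}) and every agent $i$, the following hold.
\begin{itemize}
\item[(i)] Suppose that $\gamma:=\liminf_k\cE_k/\ln k$ is finite. If $\gamma>d\sigma^2$, then
\[
\limsup_{k\to\infty}k\,\E\|\check x_{i,k}-x^*\|^2\ge\tr\Lambda\cdot\Big(1+\frac{n-1}{n}\cdot\frac{d\sigma^2}{\gamma-d\sigma^2}\Big).
\]
If $\gamma\le d\sigma^2$, the left side is infinite.
\item[(ii)] If $\liminf_k\cE_k/\Psi(k)=0$, then $\limsup_k k\|\check x_{i,k}-x^*\|^2/\ln\ln k=\infty$ a.s.
\item[(iii)] If the protocol is affine, then for all $k\ge1$,
\[
\E\|\check x_{i,k}-x^*\|^2\ge\frac1{2n^2(1+4n\cE_k/\sigma^2)} .
\]
\end{itemize}
\end{thm}

Part (i) adapts the recursion of sequential rate-distortion theory \cite{TSM}. Parts (ii) and (iii) rest on the next lemma, which bounds the lautum information \cite{PV} between two sides of a network. For one-way channels, related bounds through the symmetrized divergence appear in \cite{Am}. Limits of noisy feedback on a single Gaussian link are studied in \cite{KLW}.

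\begin{lem}[\textbf{decoupling}]\label{lem:d}
Let $0\le t<t'$. Let $Z$ collect the samples and received signals of agent $i$ at iterations in $(t,t']$, and let $Z'$ collect those of all other agents. Let $\mathsf P$ be the law of $(Z,Z')$ given $\cF_t$, and let $\mathsf Q$ be the product of its two marginals. Then almost surely
\[
\KL(\mathsf Q\|\mathsf P)\le\frac{2n}{\sigma^2}\,\cE_{t,t'},\qquad
\cE_{t,t'}:=\E\Big[\sum_{t<k\le t'}\sum_j\|u_{j,k}\|^2\,\Big|\,\cF_t\Big].
\]
\end{lem}
\begin{proof}See Appendix A.5.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $M_{j,k}:=(k+1)^{-1}\sum_{t\le k}\xi_{j,t}=\E[\theta_j|\cF_k]$. Put $\bar M_k:=n^{-1}\sum_jM_{j,k}$ and $M_k:=\sum_{j\ne i}M_{j,k}$. The increment $M_k-M_{k-1}$ has law $N(0,\frac{n-1}{k(k+1)}\bI)$. It is independent of the $\sigma$-field generated by $\cF_{k-1}$ and all samples of agent $i$. Agent $i$ can compute $\check M_k:=n\check x_{i,k}-M_{i,k}$, and
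\begin{equation}\label{bayes}
\check M_k-M_k=n(\check x_{i,k}-\bar M_k),\qquad
\E\|\check x_{i,k}-x^*\|^2=\frac{d}{n(k+1)}+\E\|\check x_{i,k}-\bar M_k\|^2 .
\end{equation}

\textbf{Part (i).} Let $\mathcal H_k$ be generated by the seed, all past and future samples of agent $i$, and the signals it received up to iteration $k$. Let $\mathsf N_k:=\mathsf N(M_k|\mathcal H_k)$ be the conditional entropy power of Lemma \ref{lem:info}, with $\mathsf N_0=0$. The entropy power inequality gives
\[
\mathsf N(M_k|\mathcal H_{k-1})\ge\mathsf N_{k-1}+\frac{n-1}{k(k+1)} .
\]
The signals that $i$ receives at iteration $k$ have input energy at most $\cE_k-\cE_{k-1}$. They therefore lower the conditional entropy of $M_k$ by at most $(\cE_k-\cE_{k-1})/(2\sigma^2)$. Hence $\mathsf N_k>0$ for $k\ge1$, and for $k\ge2$,
\begin{equation}\label{epi}
\frac{\cE_k-\cE_{k-1}}{d\sigma^2}\ge\ln\frac{\mathsf N_{k-1}}{\mathsf N_k}+\ln\Big(1+\frac{n-1}{k(k+1)\mathsf N_{k-1}}\Big).
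\end{equation}
Suppose that $\mathcal R:=\limsup_kk\E\|\check x_{i,k}-x^*\|^2-d/n$ is finite, and take $D>n^2\mathcal R/d$. By (\ref{bayes}), $\mathsf N_k\le d^{-1}\E\|\check M_k-M_k\|^2\le D/k$ for large $k$. Summing (\ref{epi}) gives
\[
\frac{\cE_k}{d\sigma^2}\ge\Big(1+\frac{n-1}D\Big)\ln k-\cO(1).
\]
So $\gamma>d\sigma^2$ and $D\ge(n-1)d\sigma^2/(\gamma-d\sigma^2)$. Letting $D\downarrow n^2\mathcal R/d$ proves (i).

\textbf{Part (ii).} Set $t_1:=1$ and $t_{l+1}:=\lceil\ln^2(l+8)\rceil t_l\ge4t_l$. Then $\ln t_l\sim2l\ln\ln l$. Consequently $\ln\ln t_l\sim\ln l$ and $\Psi(t_l)\sim2l\ln l$. Consider the events
\[
\mathcal A_l:=\Big\{\|\check M_{t_{l+1}}-M_{t_{l+1}}\|\ge\frac1{4\sqrt{t_l}}\Big\}\in\cF_{t_{l+1}},
\]
and apply Lemma \ref{lem:d} to the window $(t_l,t_{l+1}]$. The vector $\check M_{t_{l+1}}$ is a function of $Z$, and $M_{t_{l+1}}$ is a function of $Z'$. They are thus independent under $\mathsf Q$. Each coordinate of the latter is Gaussian with variance
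\[
(n-1)\Big(\frac1{t_l+1}-\frac1{t_{l+1}+1}\Big)\ge\frac1{4t_l}.
\]
Bounding its density gives $\mathsf Q(\mathcal A_l)\ge1-(2\pi)^{-1/2}>1/2$. By data processing, $\KL(\mathsf Q\|\mathsf P)\ge-\frac12\ln\mathsf P(\mathcal A_l)-\ln2$. Therefore
\[
\Prb(\mathcal A_l|\cF_{t_l})\ge\tfrac14\exp\big(-4n\cE_{t_l,t_{l+1}}/\sigma^2\big).
\]
Since $\cE_k$ is nondecreasing, the hypothesis provides a sequence of integers $N\to\infty$ along which $\E\sum_{l\le N}\cE_{t_l,t_{l+1}}\le\cE_{t_{N+1}}=o(N\ln N)$. By convexity and Markov's inequality, with probability tending to one along this sequence,
\[
\sum_{l\le N}\Prb(\mathcal A_l|\cF_{t_l})\ge\frac N4\exp\Big(-\frac{4n}{\sigma^2N}\sum_{l\le N}\cE_{t_l,t_{l+1}}\Big)\ge\frac{\sqrt N}4 .
\]
The full series therefore diverges almost surely. By Lemma \ref{lem:levy}, infinitely many $\mathcal A_l$ occur. On $\mathcal A_l$, at $k=t_{l+1}$, we have
\[
k\|\check x_{i,k}-\bar M_k\|^2\ge\frac{\ln^2l}{16n^2}\sim\frac{(\ln\ln k)^2}{16n^2}.
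\]
Meanwhile $k\|\bar M_k-x^*\|^2=\cO(\ln\ln k)$ by Lemma \ref{lem:lil}. This proves (ii).

\textbf{Part (iii).} The first coordinates $U$ of $M_k$ and $\check U$ of $\check M_k$ are jointly Gaussian, and $\mathrm{Var}\,U\ge1/2$. Let $c$ be their correlation, with $c=0$ if $\check U$ is constant. Apply Lemma \ref{lem:d} to $(0,k]$. By data processing, the divergence of the product of their marginals from their joint law is at most $2n\cE_k/\sigma^2$. In particular $|c|<1$. With $\tau:=1/(1-c^2)$, this divergence equals $\tau-1-\frac12\ln\tau\ge(\tau-1)/2$. Hence $\tau\le1+4n\cE_k/\sigma^2$. Now use $\E(U-\check U)^2\ge\mathrm{Var}(U)/\tau$ and (\ref{bayes}).
\end{proof}

The upper bounds of Section \ref{sec:conv} remain valid after averaging over $\theta$, so both sides refer to the same criterion. Indeed, on (\ref{gauss}) the gradients are affine and $\bpi_m=0$, so the term $G_m$ in Lemma \ref{lem:a} is absent. The remaining estimates involve $\theta$ only through $\Gamma_1$ in (\ref{Gam}). The constants in Theorem \ref{thm:ms}(i), in the proof of (\ref{eff}) and in the energy bounds are thus $\cO(1+\|\theta\|^2)$, which is integrable.

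Furthermore, $x^*+\Delta_k=(1+1/k)\bar M_k$ here. By (\ref{eff}) and (\ref{bayes}), CA-DSGT with $r_m\equiv r$ and $\nu_m\equiv4$ has $\mathcal R=\cO(1/r)$ and energy $\cO(r\ln k)$. So the least excess over the centralized constant under the budget $\gamma\ln k$ is $\Theta(1/\gamma)$ as $\gamma\to\infty$.

\medskip
\textbf{Conclusion.} Coding reduces the energy behind the $\cO(1/k)$ rate of \cite{ZL} from at least linear to logarithmic. A slightly larger budget gives every agent the centralized covariance and the centralized almost sure rate, and in both cases the increase is necessary. The thresholds are sharp in their dependence on $k$. We have not optimized their dependence on the graph or on $L/\mu$. The code is obtained by a probabilistic argument, and we do not count decoding time, which for exhaustive search is exponential in the number of rounds. A practical version would need an explicit code with a fast decoder.

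\section*{Appendix A: Proofs of Lemmas \ref{lem:b}--\ref{lem:d}}

\noindent\textbf{A.1. Proof of Lemma \ref{lem:b}}
\begin{proof}
Let $\tilde b_m:=B\prod_{l<m}(1+1/r_l)$, so that $\tilde b_m\le b_m\le2\tilde b_m$. Since $r_m\ge1$, we have $b_{m+1}\le2b_m$ and $k_{m+1}\le3k_m$. Also
\[
k_m\le2\sum_{l\le m}r_l(\tilde b_{l+1}-\tilde b_l)\le2r_m\tilde b_{m+1}\le4r_mb_m .
\]
The inequality $\ln(1+1/r)\ge1/(1+r)$ gives the first claim of (b). As $r_m=\cO(\ln(m+1))$, it implies $m/\ln m=\cO(\ln k_m)$. We also have $\ln k_m=\cO(m)$, and the rest of (b) follows.

By the Stolz--Ces\`aro theorem, $\lim b_m/k_m=\lim(b_m-b_{m-1})/b_m=1/(1+r_\infty)$. For $m\ge2$,
\[
b_m-b_{m-1}\le1+b_{m-1}/r_{m-1}\le1+12b_m^2/k_m,
\]
and $b_m^2/k_m\to\infty$ by (b). This proves (a).

For (c), use $b_m/b_l\le2(1+1/r_1)^{m-l}$ and $\rho(1+\alpha\mu/2)=\bar\rho$. The factor $1+\alpha\mu/2$ bounds $\sqrt{1+1/r_1}$, and it bounds $1+1/r_1$ when $r_1\ge2/(\alpha\mu)$.
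\end{proof}

\noindent\textbf{A.2. Proof of Lemma \ref{lem:c}}
\begin{proof}
The bound on $P_m$ follows from smoothness. By (\ref{rec:v}), $\bv_{m+1}=(\bW-\mathbf J)\bv_m+(\bW-\bI)\mathbf p_m$, which gives the bound on $V_{m+1}$. Applying $\Pi$ to (\ref{rec:d}) gives (\ref{X}). Since $\alpha\le1/L$, the map $x\mapsto x-\alpha\nabla f(x)$ is $(1-\alpha\mu)$-Lipschitz. Hence
\[
D_{m+1}\le(1-\alpha\mu)D_m+\alpha LX_m+\alpha N_m+\|\be^x_m\| .
\]
Let $\Phi_m:=D_m+c_XX_m+c_VV_m$, where $c_X:=\mu\eta/(10L)$ and $c_V:=\alpha\mu/(5L)$. By (\ref{para}),
\[
\alpha c_X=\eta c_V/2,\qquad \alpha c_X+2c_V\le\alpha\mu/(2L),\qquad 3\alpha L/2\le\eta c_X/2 .
\]
Adding the three recursions and inserting the bound on $P_m$, we find
\begin{align*}
\Phi_{m+1}&\le\rho D_m+(1-\eta/2)(c_XX_m+c_VV_m)+2\alpha N_m+2\|\be^x_m\|\\
&\le\rho\Phi_m+2\alpha N_m+2\|\be^x_m\| .
\end{align*}
The quantities $\Phi_m$ and $\Gamma_m$ are within constant factors of each other, so iterating proves (\ref{Gam}).
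\end{proof}

\noindent\textbf{A.3. Proof of Lemma \ref{lem:e}}
\begin{proof}
The iterate $\mathbf x_m$ is $\cF_{k_{m-1}}$-measurable. Assumption \ref{a:g} therefore gives
\[
\E\|\be^q_m\|^2\le n\sigma_\xi^2/b_m,\qquad \E\|\bpi_m\|^2\le L^2\E\|\bd_m\|^2/b_m .
\]
With Proposition \ref{prop:ca}, the $L^2$ norm of $N_m+\|\be^x_m\|$ is at most $C/\sqrt{b_m}$. Minkowski's inequality in (\ref{Gam}) and Lemma \ref{lem:b}(c) give the same bound for $\Gamma_m$. The bound on $\bpi_m$ follows.

For $m\ge2$, we have $\|\mathbf x_m-\mathbf x_{m-1}\|\le\Gamma_m+\Gamma_{m-1}$ and $\|\mathbf s_m-\mathbf s_{m-1}\|=\|\by_{m-1}\|\le C(\Gamma_{m-1}+N_{m-1})$. Proposition \ref{prop:ca} then gives $\E z_m^2\le C$ in every stream. The same is clear for $m=1$, and $0\le c_m<1024$. So each transmitted vector has second moment at most $C$, and $\cE_k\le CmR_m$ for $m=m(k)$. Finally, $R_m\le C\nu_m$, and Lemma \ref{lem:b} gives $m\le1+(1+r_m)\ln(3k)$.
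\end{proof}

\noindent\textbf{A.4. Proof of Lemma \ref{lem:a}}
\begin{proof}
\emph{The pathwise bound.} Summation by parts gives
\[
\sum_{l\le m}b_l(\mathbf u_{l+1}-\mathbf u_l)=b_m\mathbf u_{m+1}-\sum_{l\le m}(b_l-b_{l-1})\mathbf u_l .
\]
For $\mathbf u=\bv$ and $\mathbf u=\bd$, this has norm at most $T_m$. By (\ref{ca:err}), the weighted sums of $\be^s_l$ and $\be^x_l$ have norm at most $CT_m$. Assumption \ref{a:w} also gives $\|(\bW-\bI)\mathbf u\|\ge\eta\|\Pi\mathbf u\|$ for every $\mathbf u$.

Multiply the recursions for $\bv_l$, $\Pi\bd_l$ and $\bar d_l$ in (\ref{rec:v})--(\ref{rec:d}) by $b_l$, and sum over $l\le m$. In this order, they yield
\begin{equation}\label{sums}
\Big\|\Pi\sum_{l\le m}b_l\by_l\Big\|\le CT_m,\qquad
\Big\|\Pi\sum_{l\le m}b_l\bd_l\Big\|\le CT_m,\qquad
\Big\|\sum_{l\le m}b_l\bar q_l\Big\|\le CT_m .
\end{equation}
By smoothness, the remainder in Assumption \ref{a:h} is at most $C\phi(\|x-x^*\|)$ for all $x$. Thus
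\[
\Big\|\sum_{l\le m}b_l\bar q_l-\frac1n\sum_{j=1}^nH_j\sum_{l\le m}b_ld_{j,l}-\sum_{t\le k_m}\bar\epsilon_t\Big\|\le CG_m .
\]
By (\ref{sums}), we may drop the first sum and replace each $d_{j,l}$ by $d_{i,l}$, at a total cost of $CT_m$. Multiplying by $H^{-1}$ proves the bound.

\emph{The term $T_m$.} Use Lemma \ref{lem:e}, (\ref{ca:tail}) and $\sum_{l\le m}(b_l-b_{l-1})/\sqrt{b_l}\le2\sqrt{b_m}$.

\emph{The term $G_m$.} Let $\beps_t'$ be $\beps_t1_{\{\|\beps_t\|\le\sqrt t\}}$ minus its mean, and let $\beps_t'':=\beps_t-\beps_t'$. Since $\E\|\beps_1\|^2<\infty$, we have $\E\|\beps_t''\|=o(t^{-1/2})$ and $\E\|\beps_t''\|^2=o(1)$. By independence,
\begin{equation}\label{big}
\E\Big(\sum_{t\le k}\|\beps''_t\|\Big)^2\le\Big(\sum_{t\le k}\E\|\beps''_t\|\Big)^2+\sum_{t\le k}\E\|\beps''_t\|^2=o(k).
\end{equation}
Since $\|\beps'_t\|\le2\sqrt t$,
\begin{equation}\label{small}
\E\Big\|\sum_{t\in I_l}\beps'_t\Big\|^4\le3\Big(\sum_{t\in I_l}\E\|\beps'_t\|^2\Big)^2+\sum_{t\in I_l}\E\|\beps'_t\|^4\le Ck_l^2 .
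\end{equation}
By (\ref{Gam}), $\Gamma_m\le U_m+U_m'$, where
\begin{align*}
U_m&:=C\rho^m\Gamma_1+C\sum_{l<m}\rho^{m-l}\Big(\frac1{b_l}\Big\|\sum_{t\in I_l}\beps'_t\Big\|+\|\be^s_l\|+\|\be^x_l\|\Big),\\
U'_m&:=C\sum_{l<m}\rho^{m-l}\Big(\frac1{b_l}\sum_{t\in I_l}\|\beps''_t\|+\|\bpi_l\|\Big).
\end{align*}
As $\phi$ is increasing, $\phi(\Gamma_m)\le\phi(2U_m)+\phi(2U'_m)\le4U_m^{1+\lambda}+2U_m'$.

From (\ref{small}), Proposition \ref{prop:ca} and Lemma \ref{lem:b}, we get $\|U_m\|_{L^4}\le C\sqrt{r_m/b_m}$. Since $\lambda\le1$,
\[
\Big\|\sum_{l\le m}b_lU_l^{1+\lambda}\Big\|_{L^2}\le\sum_{l\le m}b_l\|U_l\|_{L^4}^{1+\lambda}\le Cm\,r_m\,b_m^{(1-\lambda)/2}=o(\sqrt{k_m}).
\]
Exchanging sums and using the second bound in Lemma \ref{lem:b}(c), we also get
\[
\sum_{l\le m}b_l\big(U_l'+\|\bpi_l\|\big)\le C\sum_{t\le k_m}\|\beps''_t\|+C\sum_{l\le m}b_l\|\bpi_l\| .
\]
By (\ref{big}) and Lemma \ref{lem:e}, its $L^2$ norm is at most $o(\sqrt{k_m})+Cm=o(\sqrt{k_m})$.
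\end{proof}

\noindent\textbf{A.5. Proof of Lemma \ref{lem:d}}
\begin{proof}
Condition on $\cF_t$ throughout. The new samples of different agents are then independent. Given these samples, the received signals $Y_{lj,k}:=u_{j,k}+\zeta_{lj,k}$, $t<k\le t'$, have joint density proportional to
\[
\prod_{k}\prod_{l}\prod_{j\in\mathcal N_l}\exp\big(-\|Y_{lj,k}-u_{j,k}\|^2/(2\sigma^2)\big).
\]
Here $u_{i,k}$ is a function of $Z$, and $u_{j,k}$ is a function of $Z'$ for $j\ne i$. Expand the squares. With respect to a product measure, $\mathsf P$ then has a positive density of the form
\[
g(Z)\,g'(Z')\exp(G(Z,Z')),\qquad G:=\sigma^{-2}{\sum}^{\times}\langle Y_{lj,k},u_{j,k}\rangle .
\]
The sum $\sum^\times$ runs over the window and over the directed links with $l=i$ or $j=i$. In each inner product, one factor depends only on $Z$ and the other only on $Z'$.

Let $(Z_1,Z_1')$ and $(Z_2,Z_2')$ be independent with law $\mathsf P$. Let $\tilde{\mathsf P}$ be the law of $((Z_1,Z_2'),(Z_2,Z_1'))$, whose first pair has law $\mathsf Q$. The factors $g$ and $g'$ cancel in the density of $\tilde{\mathsf P}$ with respect to $\mathsf P\otimes\mathsf P$. By data processing,
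\begin{align*}
\KL(\mathsf Q\|\mathsf P)\le\KL(\tilde{\mathsf P}\|\mathsf P\otimes\mathsf P)
&=\E\big[G(Z_1,Z_1')+G(Z_2,Z_2')-G(Z_1,Z_2')-G(Z_2,Z_1')\big]\\
&=\frac2{\sigma^2}{\sum}^\times\big(\E\|u_{j,k}\|^2-\|\E u_{j,k}\|^2\big).
\end{align*}
The last step uses that $\zeta_{lj,k}$ is centered and independent of $u_{j,k}$. All terms are integrable because $\cE_{t,t'}<\infty$ almost surely. Each signal appears in $\sum^\times$ at most $n$ times, which proves the lemma.
\end{proof}

\section*{Appendix B: Technical Results}

The first result is the law of the iterated logarithm \cite{HW} in finite dimension. Its second assertion follows, coordinate by coordinate, from the equicontinuity in Strassen's functional version \cite{Str}.

\begin{lem}\label{lem:lil}
Let $S_k$ be the partial sums of i.i.d.\ centered random vectors with finite covariance $\Sigma_0$. Then almost surely
\[
\limsup_{k\to\infty}\frac{\|S_k\|^2}{2k\ln\ln k}=\lambda_{\max}(\Sigma_0).
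\]
Moreover, if $k_m\to\infty$ and $b_m/k_m\to0$, then $\max_{0\le j\le b_m}\|S_{k_m}-S_{k_m-j}\|=o(\sqrt{k_m\ln\ln k_m})$ almost surely.
\end{lem}

\begin{lem}[L\'evy's Borel--Cantelli lemma, see \cite{Dur}]\label{lem:levy}
Let $\{\mathcal G_l\}$ be a filtration and $\mathcal A_l\in\mathcal G_{l+1}$. Up to a null set, infinitely many $\mathcal A_l$ occur exactly when $\sum_l\Prb(\mathcal A_l|\mathcal G_l)=\infty$.
\end{lem}

The last result collects the Gaussian maximum entropy bound, the entropy power inequality and the Gaussian channel bound \cite{CT}. The conditional forms follow by conditioning and Jensen's inequality.

\begin{lem}\label{lem:info}
For a square integrable random vector $M\in\mathbb R^d$ and a $\sigma$-field $\mathcal H$, let $h(M|\mathcal H)$ be the conditional differential entropy in nats, and put $\mathsf N(M|\mathcal H):=(2\pi\mathrm e)^{-1}\exp(2h(M|\mathcal H)/d)$.
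\begin{itemize}
\item[(a)] If $\check M$ is $\mathcal H$-measurable, then $\mathsf N(M|\mathcal H)\le d^{-1}\E\|M-\check M\|^2$.
\item[(b)] If $W\sim N(0,v\bI)$ is independent of $(M,\mathcal H)$, then $\mathsf N(M+W|\mathcal H)\ge\mathsf N(M|\mathcal H)+v$.
\item[(c)] If $\zeta\sim N(0,\sigma^2\bI)$ is independent of $(M,u,\mathcal H)$, then the conditional mutual information satisfies $I(M;u+\zeta|\mathcal H)\le\E\|u\|^2/(2\sigma^2)$.
\end{itemize}
\end{lem}

\end{document}
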